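\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\title{Joint Control of a Fixed Lead-time Module and Capacitated Make-to-Order Production: When to Follow the Queue and When to Smooth Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manufacturer assembles each product from a module that it buys with a fixed lead-time $L$ and a module that it makes to order. Meijer, van Jaarsveld and de Kok found the optimal order policy when production never idles. We control ordering and production jointly, with linear costs and uncapacitated final assembly. For Poisson demand and an interruptible exponential server with rate $\mu$ and load $\rho<1$, we prove that their policy remains exactly optimal when $\mu L(1-\rho)^2$ is small and is not optimal when it is large. Both thresholds depend only on the cost rates. For $L\to\infty$ with the other parameters fixed, we determine the optimal average cost up to an additive error $o(L^{-1/4})$. It is a Newsvendor cost, plus an explicit constant, plus an explicit multiple of $L^{-1/4}$. This accuracy is attained by smoothing orders exponentially, without looking at the queue, and pacing production by the scheduled deliveries. Policies whose inventory position has bounded variance lose at least a constant. In discrete time we obtain the first two terms for bounded i.i.d.\ demands and capacities.
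\end{abstract}

\section{Introduction}

Manufacturers of complex equipment combine two kinds of supply. Purchased modules arrive after a long but reliable lead-time. Modules made in-house compete for limited capacity, and their completion times are uncertain. Whichever module comes first has to wait for the other, and so does the customer. The manufacturer can adjust its purchases to the state of its shop, or adjust the work in its shop to the deliveries that are coming. Which of the two should follow the other?

Meijer, van Jaarsveld and de Kok (2021), henceforth MJK, introduced a model of this situation with one module of each kind. They let the shop work whenever it has an order, and show that a myopic base-stock policy that depends on the queue length is then optimal. Production is not a decision in their model. Once it is, the problem changes character. Idling avoids storing a module whose counterpart is late, but the unused capacity is gone for good. The decision therefore depends on the arrival times of all outstanding orders, as in a lost-sales system, and the state no longer reduces to an inventory position and a queue length.

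In this paper we study the joint control problem. In continuous time we assume Poisson demand with rate $\lambda$ and an exponential server with rate $\mu>\lambda$ that can be interrupted at no cost. We first show that the answer depends on $\mu L(1-\rho)^2$, where $L$ is the lead-time and $\rho=\lambda/\mu$. Below an explicit threshold the MJK policy is optimal among all joint policies. Above a second threshold it is not.

Our main result describes what replaces it. With all other parameters fixed, the optimal average cost satisfies
\[
\Cost^*(L)=G^*(L)+c_0+c_1L^{-1/4}+o(L^{-1/4}),\qquad L\to\infty .
\]
Here $G^*(L)$ is a Poisson Newsvendor cost of order $\sqrt L$, and $c_0,c_1>0$ are explicit. A simple policy attains all three terms. It orders an exponentially smoothed version of demand, with a smoothing rate proportional to $L^{-1/4}$, and it produces toward the delivery schedule with a fixed safety time. The roles are thus reversed: purchases ignore the shop, and the shop follows the purchases. We also show that an inventory position with bounded variance, as under a base-stock policy, leaves a gap that does not vanish. Smoothing is needed although the model has no cost for changing the order rate. In discrete time, with bounded i.i.d.\ demands and capacities, we prove the corresponding expansion with two terms and error $o(1)$.

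We discuss related work in \S\ref{sec:lit}. The continuous time results and a numerical illustration are in \S\ref{sec:cont}, and the discrete time result is in \S\ref{sec:disc}. We conclude in \S\ref{sec:concl}. The Appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

Optimal policies for assembly systems are known mainly when all supply is of one kind. With fixed lead-times, Rosling (1989) reduces the system to the serial model of Clark and Scarf (1960). With exponential production facilities, Benjaafar and ElHafsi (2006) prove that state-dependent base-stock policies are optimal. Parker and Kapuscinski (2004) and Janakiraman and Muckstadt (2009) derive policy structure for serial systems with deterministic capacities. He, Jewkes and Buzacott (2002) compute raw material policies for a make-to-order shop with a Markov decision process. The closest work is MJK, whose model and costs we adopt.

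A second stream studies long lead-times. Reiman, Wan and Wang (2018) obtain a vanishing relative gap for uncapacitated assemble-to-order systems. That criterion is too coarse here, because capacity does not appear in the leading term of the optimal cost. Constant orders are asymptotically optimal for lost sales (Goldberg et al., 2016; Xin and Goldberg, 2016) and for the slow supplier in dual sourcing (Xin and Goldberg, 2018). Bai et al.\ (2023) extend this to a class of Markov decision processes. Our constant term rests on the same principle, that regular input is best when feedback comes too late; see also Hajek (1983). In our model, however, all demand is backlogged and the purchased module has one source. Constant orders then have infinite average cost, and the question is how slowly orders should react.

A third stream studies order smoothing. Linear rules are optimal for quadratic costs (Holt et al., 1960). Balakrishnan, Geunes and Pangburn (2004), Boute et al.\ (2007) and Boute and Van Mieghem (2015) trade inventory against upstream or capacity costs within classes of linear rules. Caldentey et al.\ (2026) is a recent contribution. Our order rule is the proportional rule of this literature, and safety times are also classical (Buzacott and Shanthikumar, 1994). What is new, to our knowledge, is the expansion of the optimal cost and the proof that no history-dependent joint policy improves on these rules in any of its three terms. The lower bound uses explicit multipliers for the information constraints, in the spirit of Rockafellar and Wets (1976) and Brown, Smith and Sun (2010).

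\section{Continuous Time Model}\label{sec:cont}

Module $m_1$ is made to order and module $m_2$ is bought with lead-time $L$. Customer orders form a Poisson process $A$ with rate $\lambda$. Potential completions of $m_1$ form an independent Poisson process $S$ with rate $\mu$, and $\rho=\lambda/\mu<1$. We define both on the whole line, with $A(0)=S(0)=0$, and write $A(s,t]=A(t)-A(s)$, and likewise for other processes. The history $\F_t$ contains their increments up to time $t$ and any independent randomization.

A \emph{policy} consists of the cumulative orders $O$ of $m_2$ and the cumulative production $M$ of $m_1$. Both are adapted, non-decreasing, right-continuous and zero before time $0$, and
\[
M(t)\le A(t)\quad(t\ge0),\qquad M(s,t]\le S(s,t]\quad(s<t).
\]
Thus the server can be switched on and off at any time. Cumulative deliveries are $R(t)=O(t-L)$. Assembly is instantaneous; a fixed assembly time would only add a constant to the cost. With waiting cost $b>0$ and holding costs $h_1,h_2>0$, the cost rate is
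\[
c(t)=b\,(A(t)-M(t))+(b+h_1)(M(t)-R(t))^++h_2(R(t)-M(t))^+ .
\]
We minimize $\Cost(O,M)=\limsup_{T\to\infty}T^{-1}\int_0^T\E c(t)\,dt$ and denote the infimum by $\Cost^*(L)$. Table \ref{tab:not} gives further notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{ll}
\hline
$p=b+h_2$, \ $q=h_2/p$ & $q$ is the Newsvendor shortage probability\\
$\ell(x)=px^++h_1x^-$ & cost of a mismatch $x$ between deliveries and production\\
$x(t)=R(t)-M(t)$ & deliveries minus production\\
$Y(t)=O(t)-A(t)$ & inventory position of $m_2$, net of customer orders\\
$X(t)=A(t)-R(t)$ & net shortage of $m_2$, equal to $A(t-L,t]-Y(t-L)$\\
$Q(t)=\sup_{0\le s\le t}(A(s,t]-S(s,t])$ & queue length if the server never idles\\
$G_L(y)=\E[b(N-y)^++h_2(y-N)^+]$ & Newsvendor cost, $N\sim\mathrm{Poisson}(\lambda L)$\\
$G^*(L)$, \ $y^*$ & minimum and smallest minimizer of $G_L$\\
$\phi_*=\phi(\Phi^{-1}(1-q))$ & standard normal density at the critical fractile\\
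\hline
\end{tabular}
\end{table}

Every policy satisfies $A-M\ge Q$. Since $\ell(x)\ge px$, we have
\begin{equation}\label{eq:two}
c=bX+\ell(x)\qquad\text{and}\qquad c\ge -h_2X+p(A-M)\ge-h_2X+pQ .
\end{equation}
In particular $c\ge bX^++h_2X^-$. A standard rounding device shows that it makes no difference whether policies are integer-valued, so we allow real values.

\begin{lemma}\label{lem:round}
Let $(O,M)$ be a policy and let $U$ be an independent uniform variable on $[0,1)$. Then $(\lfloor O+U\rfloor,\lfloor M+U\rfloor)$ is an integer-valued policy with the same expected cost at every time.
\end{lemma}

\subsection{When orders should follow the queue}

The \emph{myopic policy} of MJK is $M^\circ=A-Q$ and $O^\circ=M^\circ+y^\circ(Q)$. Here $y^\circ(i)$ is the smallest minimizer over $y$ of
\[
\E\big[(b+h_1)(M^\circ(t,t+L]-y)^++h_2(y-M^\circ(t,t+L])^+\mid Q(t)=i\big].
\]
Their Theorems 1--3 state that $0\le y^\circ(i+1)-y^\circ(i)\le1$, so that $O^\circ$ is non-decreasing, and that this policy is optimal among those with $M=M^\circ$. We now drop that restriction.

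\begin{theorem}\label{thm:myopic}
\begin{enumerate}
\item[(i)] The myopic policy is optimal among all policies if
\[
\mu L(1-\rho)^2\le\frac{\pi}{4}\Big(\frac{b}{b+h_1+h_2}\Big)^2 .
\]
\item[(ii)] There is a constant $K_0$, depending only on $b,h_1,h_2$, such that no policy with $M=M^\circ$ is optimal if $\mu L(1-\rho)^2\ge K_0$.
\end{enumerate}
\end{theorem}

\subsection{Ordering and production for long lead-times}

For large $L$, the net shortage $X$ is of order $\sqrt L$ and keeps its sign over long stretches. When $m_2$ is plentiful, the shop is an $M/M/1$ queue driven by customers. When $m_2$ is short, which is a fraction $q$ of the time, the shop has a backlog and only needs to keep pace with deliveries. It can do so more cheaply if deliveries are regular. The next lemma evaluates deliveries at a constant rate $r$, when the shop tries to stay $z$ units ahead of them.

\begin{lemma}\label{lem:paced}
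For $0<r<\mu$, let $\eta(r)>0$ solve $r\eta=\mu(1-e^{-\eta})$. Put $d(r)=\mu(1-e^{-\eta}-\eta e^{-\eta})$ and $\zeta=\ln(1+p/h_1)$. Then $W_r=\sup_{u\ge0}(ru-S(u))$ is exponential with rate $\eta(r)$, and
\[
\gamma(r):=\min_z\E\,\ell(W_r-z)=\frac{h_1\zeta}{\eta},\qquad
\gamma'(r)=\frac{h_1\zeta}{d},\qquad
\gamma''(r)=\frac{h_1\zeta\mu\eta^3e^{-\eta}}{d^3}>0 .
\]
The minimizer is $z(r)=\zeta/\eta$, with derivative $\zeta/d$.
\end{lemma}

Below, $\gamma,\gamma',\gamma''$ and $z$ without an argument are evaluated at $r=\lambda$. Define a smoothing rate and a safety time by
\begin{equation}\label{eq:k}
k_L=\Big(\frac{p\,\phi_*}{q\,\gamma''\sqrt{\lambda L}}\Big)^{1/2},\qquad t_0=\frac{\zeta}{d(\lambda)} .
\end{equation}
For $L\ge t_0$, the \emph{smoothing policy} consists of two rules.
\begin{enumerate}
\item \emph{Ordering.} Order $y^*$ units at time $0$, and afterwards order at rate
\[
r(t)=\lambda+k_L\,(y^*-Y(t)).
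\]
Then $dr=k_L(dA-r\,dt)$. So $r$ is exponentially smoothed demand, and it is always positive.
\item \emph{Production.} At each point $t$ of $S$, set
\[
M(t)=\min\big\{M(t-)+1,\ A(t),\ (R(t+t_0)+z-\lambda t_0)^+\big\}.
\]
\end{enumerate}
After rounding, the second rule says to work exactly when a customer order is open and production is behind the shifted delivery schedule.

\begin{theorem}\label{thm:main}
Fix $\lambda<\mu$ and $b,h_1,h_2>0$. As $L\to\infty$,
\begin{equation}\label{eq:main}
\Cost^*(L)=G^*(L)+\frac{b\rho}{1-\rho}+q\gamma+\frac12\lambda^{3/4}\sqrt{h_2\phi_*\gamma''}\;L^{-1/4}+o(L^{-1/4}),
\end{equation}
and the cost of the smoothing policy is $\Cost^*(L)+o(L^{-1/4})$.
\end{theorem}

The exponent has a simple origin. With smoothing rate $k$, the delivery rate has variance $\lambda k/2$, which costs $q\gamma''\lambda k/4$ in the shop. The inventory position has variance $\lambda/(2k)$, which raises the Newsvendor cost by $p\phi_*\lambda/(4k\sqrt{\lambda L})$. The rate $k_L$ balances the two, and their sum $q\gamma''\lambda k_L/2$ is the $L^{-1/4}$ term in \eqref{eq:main}.

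Under this policy the variance of $Y$ grows with $L$. Some growth is unavoidable.

\begin{theorem}\label{thm:necessary}
Fix the parameters as in Theorem \ref{thm:main}. There is a constant $\kappa>0$ with the following property. For every $V\ge0$ and all sufficiently large $L$, each policy with $\limsup_t\operatorname{Var}Y(t)\le V$ costs at least $\Cost^*(L)+\kappa/(1+V)$.
\end{theorem}

This covers base-stock orders $O=A+y$. It also covers the orders $O^\circ$, for which $Y$ is a $1$-Lipschitz function of $Q$. Neither reaches a vanishing gap, however production is controlled.

\subsection{Bounds on the costs}

Both theorems follow from the next three lemmas. Write $\Cost_0(L)=G^*(L)+b\rho/(1-\rho)+q\gamma$.

\begin{lemma}\label{lem:upper}
The smoothing policy costs $\Cost_0(L)+q\gamma''\lambda k_L/2+o(k_L)$.
\end{lemma}

The lower bound is harder, because a competing policy may order in irregular batches and react to the shop. The key step shows that the tangent lines of $\gamma$ bound the mismatch cost of \emph{every} policy. The point of tangency may move slowly and may depend on future demand. Apart from the ends of the time set, the error is governed by the speed of that movement.

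\begin{lemma}\label{lem:shop}
For each compact interval in $(0,\mu)$ there is a constant $K$, independent of $L$, such that the following holds. Let $\nu(\cdot)$ be an $\varepsilon$-Lipschitz function with values in that interval, and let $\J\subset[L,\infty)$ be a finite union of intervals within a fixed bounded set. Both may depend on the whole path of $A$ and on extra independent randomness. Suppose that $1\le w\le L/3$ and $\delta:=\varepsilon w+e^{-w/K}\le1/K$, and put $\J^\circ=\{t:[t-w,t+w]\subset\J\}$. Then every policy satisfies
\[
(1+K\delta)\,\E\!\int_{\J}\ell(x(t))\,dt\ \ge\ \E\!\int_{\J^\circ}\big(\gamma'(\nu)-K\delta\big)\,dR-\E\!\int_{\J}\big(\nu\gamma'(\nu)-\gamma(\nu)+K\delta\big)\,dt .
\]
\end{lemma}

We use the first relation in \eqref{eq:two} on $\J$ and the second one outside it. We then choose $\J$ and $\nu$ so that the terms involving the policy cancel.

\begin{lemma}\label{lem:lower}
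There are $k_0>0$ and a function $\epsilon(k)$, tending to $0$ as $k\to0$, such that the following hold for every policy whenever $k_L\le k\le k_0$.
\begin{enumerate}
\item[(a)] If $k=k_L$, then $\Cost(O,M)\ge\Cost_0(L)+q\gamma''k\,(\lambda/2-\epsilon(k))$.
\item[(b)] If $\limsup_t\operatorname{Var}Y(t)\le\lambda/(2k)$, then $\Cost(O,M)\ge\Cost_0(L)+q\gamma''k\,(\lambda/4-\epsilon(k))$.
\end{enumerate}
\end{lemma}

\subsection{Illustrative example}

We take the example of MJK, with $\lambda=0.8$, $\mu=1$, $h_1=4$, $h_2=1$ and $b=5$. By Theorem \ref{thm:myopic}, the myopic policy is jointly optimal for $L\le4.9$, which includes their value $L=4$. The theorem also covers all 36 instances with $b\ge5$ in their continuous time experiment.

For long lead-times we find $\eta\approx0.464$, $\gamma\approx7.90$ and $\gamma''\approx458$. The policy parameters are $k_L\approx0.148\,L^{-1/4}$, $z\approx1.97$ and $t_0\approx11.5$. With rounded coefficients,
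\[
\Cost^*(L)=G^*(L)+21.32+4.52\,L^{-1/4}+o(L^{-1/4}),\qquad G^*(L)\sim1.34\sqrt L .
\]
By \eqref{eq:never} in the Appendix, never idling costs at least about $1.57\sqrt L$. The remainder in \eqref{eq:main} is not uniform in $\rho$, and we make no claim about its size at a given $L$.

\section{Discrete Time Model}\label{sec:disc}

The form of the constant term does not depend on the exponential assumptions. Let the demands $D_t$ and capacities $C_t$ be independent i.i.d.\ sequences of bounded non-negative integers, with $\operatorname{Var}D_t>0$ and $\lambda=\E D_t<\E C_t$. Let $A$ and $S$ be their partial sums. Policies and costs are as before, at integer times, and $G_L$ now refers to the demand in $L$ periods. Define
\[
Q_\infty=\sup_{n\ge0}(A(n)-S(n)),\qquad W=\sup_{n\ge0}(\lambda n-S(n)),\qquad\gamma=\min_z\E\,\ell(W-z),
\]
and let $z\ge0$ attain the minimum. The smoothing policy orders $y^*$ at time $0$. In period $t$ it orders $r_t=(1-k)r_{t-1}+kD_t$, where $r_0=\lambda$ and $k=L^{-1/4}$, and it sets $M(t)=\min\{M(t-1)+C_t,A(t),R(t)+z\}$. Lemma \ref{lem:round} applies unchanged.

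\begin{theorem}\label{thm:disc}
Under these assumptions, with the distributions and cost rates fixed and $L\to\infty$,
\[
\Cost^*(L)=G^*(L)+b\,\E Q_\infty+q\gamma+o(1),
\]
and the cost of the smoothing policy is $\Cost^*(L)+o(1)$.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:concl}

We have studied joint control of purchasing and make-to-order production. If the lead-time is short compared with $1/(\mu(1-\rho)^2)$, the shop should keep working and purchases should follow its queue. If the lead-time is long, the manufacturer should level its purchases and let them set the pace of the shop. The value of shop information for purchasing is then $o(L^{-1/4})$ in the continuous time model, whereas smoothing saves at least a constant.

We have not found an exactly optimal policy outside the range of Theorem \ref{thm:myopic}(i). The regime $\rho\to1$ with $\mu L(1-\rho)^2$ fixed, in which both kinds of feedback may matter, remains open. So does the extension to several purchased modules.

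\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bai, X., X. Chen, M. Li and A. Stolyar (2023). Asymptotic optimality of semi-open-loop policies in Markov decision processes with large lead times. \emph{Operations Research} 71.

Balakrishnan, A., J. Geunes and M. Pangburn (2004). Coordinating supply chains by controlling upstream variability propagation. \emph{Manufacturing \& Service Operations Management} 6.

Benjaafar, S. and M. ElHafsi (2006). Production and inventory control of a single product assemble-to-order system with multiple customer classes. \emph{Management Science} 52.

Boute, R., S. Disney, M. Lambrecht and B. Van Houdt (2007). An integrated production and inventory model to dampen upstream demand variability in the supply chain. \emph{European Journal of Operational Research} 178.

Boute, R. and J. Van Mieghem (2015). Global dual sourcing and order smoothing: the impact of capacity and lead times. \emph{Management Science} 61.

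Brown, D., J. Smith and P. Sun (2010). Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research} 58.

Buzacott, J. and J. Shanthikumar (1994). Safety stock versus safety time in MRP controlled production systems. \emph{Management Science} 40.

Caldentey, R., A. Giloni, C. Hurvich, P. Talwai and Y. Zhang (2026). Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.

Clark, A. and H. Scarf (1960). Optimal policies for a multi-echelon inventory problem. \emph{Management Science} 6.

Goldberg, D., D. Katz-Rogozhnikov, Y. Lu, M. Sharma and M. Squillante (2016). Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. \emph{Mathematics of Operations Research} 41.

Hajek, B. (1983). The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{Journal of the ACM} 30.

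He, Q.-M., E. Jewkes and J. Buzacott (2002). Optimal and near-optimal inventory control policies for a make-to-order inventory--production system. \emph{European Journal of Operational Research} 141.

Holt, C., F. Modigliani, J. Muth and H. Simon (1960). \emph{Planning Production, Inventories, and Work Force}. Prentice-Hall.

Janakiraman, G. and J. Muckstadt (2009). A decomposition approach for a class of capacitated serial systems. \emph{Operations Research} 57.

Meijer, M.S., W. van Jaarsveld and A.G. de Kok (2021). Synchronization in a two-supplier assembly system: combining a fixed lead-time module with capacitated make-to-order production. arXiv:2105.08991.

Parker, R. and R. Kapuscinski (2004). Optimal policies for a capacitated two-echelon inventory system. \emph{Operations Research} 52.

Reiman, M., H. Wan and Q. Wang (2018). Asymptotically optimal inventory control for assemble-to-order systems. arXiv:1809.08271.

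Rockafellar, R. and R. Wets (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Mathematical Programming Study} 6.

Rosling, K. (1989). Optimal inventory policies for assembly systems under random demands. \emph{Operations Research} 37.

Xin, L. and D. Goldberg (2016). Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. \emph{Operations Research} 64.

Xin, L. and D. Goldberg (2018). Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems. \emph{Management Science} 64.

\endgroup

\appendix
\section{Proofs}

The letter $K$ denotes constants that may change from line to line. They depend neither on $L$ nor on the policy. In lower bounds we may assume that the policy has finite cost, so that $O(t)$ is integrable for every $t$.

\paragraph{Proof of Lemma \ref{lem:round}}
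\begin{proof}
Rounding preserves the constraints because $A$ and $S$ are integer-valued. We have $\E\lfloor u+U\rfloor=u$ for every real $u$. Moreover, $\lfloor R+U\rfloor-\lfloor M+U\rfloor$ is zero or has the sign of $R-M$. Each of the three cost terms therefore keeps its expectation.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:myopic}}
\begin{proof}
(i) Write $c=bA+h_1M+h_2R-(p+h_1)\min(M,R)$. For $t\ge L$, let $\beta(t)=1$ if $M^\circ(t)>R^\circ(t)$ and $\beta(t)=0$ if $M^\circ(t)<R^\circ(t)$. By the optimality condition for $y^\circ$, the value at a tie can be chosen in $[0,1]$, as a function of $Q(t-L)$, so that
\[
\E[\beta(t)\mid\F_{t-L}]=h_2/(p+h_1).
\]
We have $\min(M,R)\le\beta R+(1-\beta)M$, with equality for the myopic policy. Let $\Delta=M^\circ-M\ge0$. Since $R(t)-R^\circ(t)$ is $\F_{t-L}$-measurable,
\begin{equation}\label{eq:delta}
\E[c(t)-c^\circ(t)]\ge\E\big[(p-(p+h_1)\beta(t))\Delta(t)\big].
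\end{equation}

Call a point $\sigma>0$ of $S$ \emph{lost} if $Q(\sigma-)=0$, and let $\tau(s)$ be the first lost point after $s$. The process $\Delta$ changes only at points of $S$ and can decrease only at lost points. Put $m_\sigma=\Delta(\sigma)$ if $\sigma$ is lost, and $m_\sigma=\Delta(\sigma)-\Delta(\sigma-)$ otherwise. Then $m_\sigma\ge0$ is $\F_\sigma$-measurable, and
\[
\Delta(t)=\sum_\sigma m_\sigma\ind\{\sigma\le t<\tau(\sigma)\}\le\Delta(t-L)+\Delta_1(t),
\]
where $\Delta_1(t)$ is the part of the sum with $\sigma>t-L$. Inserting this in \eqref{eq:delta} gives, as $T\to\infty$,
\begin{equation}\label{eq:delta2}
\int_0^T\E[c-c^\circ]\,dt\ge b\int_0^T\E\Delta\,dt-(p+h_1)\int_0^T\E\Delta_1\,dt-O(1).
\end{equation}

Given $\F_\sigma$, the time $\tau(\sigma)-\sigma$ is a sum of $Q(\sigma)+1$ independent copies of the busy period $\tau_0$. Let $\iota=\E\min(\tau_0,L)/\E\tau_0$. Since $\min(\cdot,L)$ is subadditive,
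\[
\int_0^T\E\Delta_1\,dt\le\iota\,\E\sum_{\sigma\le T}m_\sigma(\tau(\sigma)-\sigma)
=\iota\int_0^T\E\Delta\,dt+\frac{\iota\,\E[\Delta(T)(Q(T)+1)]}{\mu-\lambda}.
\]
Because $b\Delta\le c$, there is a sequence $T\to\infty$ along which $\E\Delta(T)$ is bounded. Along it the last term is $O(\sqrt T)$: split at $Q(T)=\sqrt T$, and use $\Delta(T)\le A(T)$ and the geometric tail of $Q(T)$. As $\E c^\circ(t)$ converges, \eqref{eq:delta2} shows that the myopic policy is optimal if $\iota\le b/(p+h_1)$.

It remains to bound $\iota$. Raising $\lambda$ to $\mu$ lengthens the busy period. By the reflection principle, $\Prob(\tau_0>t)$ is then the probability that a symmetric random walk with total jump rate $2\mu$ is in $\{0,1\}$ at time $t$. Fourier inversion and the substitution $u=\sin(\theta/2)$ give
\[
\Prob(\tau_0>t)\le\frac1\pi\int_0^\pi e^{-2\mu t(1-\cos\theta)}(1+\cos\theta)\,d\theta
=\frac4\pi\int_0^1e^{-4\mu tu^2}\sqrt{1-u^2}\,du\le\frac1{\sqrt{\pi\mu t}} .
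\]
Since $\E\tau_0=1/(\mu-\lambda)$, we get $\iota\le2(1-\rho)\sqrt{\mu L/\pi}$, which proves (i).

(ii) Let $\tilde G$ and $\tilde y$ be the optimal Newsvendor cost and level when $b$ is replaced by $b+h_1$. If $M=M^\circ$, then $c=bX+\ell(Q-X)\ge(b+h_1)X^++h_2X^--h_1Q$. Hence
\begin{equation}\label{eq:never}
\Cost(O,M^\circ)\ge\tilde G-h_1\rho/(1-\rho).
\end{equation}
Compare this with ordering $O=A+y^*$ and working whenever $M<\min(A,R)$. The cost rate is then $bX^++h_2X^-+p(\min(A,R)-M)$. The last difference is at most the larger of the queues fed by $A$ and by $R$, each served by $S$. So $\Cost^*(L)\le G^*(L)+2p\rho/(1-\rho)$.

Next,
\[
\tilde G-G^*(L)\ge h_1\E(N-\tilde y)^+\ge\kappa_0\min(\lambda L,\sqrt{\lambda L}),
\]
where $\kappa_0>0$ depends only on the costs. The last bound holds for small $\lambda L$ because $\tilde y=0$, for large $\lambda L$ by the central limit theorem, and in between because $\tilde y$ is bounded. If $\mu L(1-\rho)^2\ge K_0\ge1$, the minimum is at least $\sqrt{K_0}\,\rho/(1-\rho)$. It suffices to take $\kappa_0\sqrt{K_0}>2p+h_1$.
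\end{proof}

\paragraph{Proof of Lemma \ref{lem:paced}}
\begin{proof}
The process $e^{\eta(ru-S(u))}$ is a martingale without upward jumps that tends to $0$. Optional stopping gives $\Prob(W_r>y)=e^{-\eta y}$. For $z\ge0$ we get $\E\ell(W_r-z)=h_1(z-1/\eta)+(p+h_1)e^{-\eta z}/\eta$, which is minimal at $z=\zeta/\eta$ with value $h_1\zeta/\eta$. Negative $z$ is worse than $z=0$. With $m=1/\eta$ we have $r=\mu m(1-e^{-1/m})$. The first two derivatives of $r$ in $m$ are $d$ and $-\mu\eta^3e^{-\eta}$. Inverting gives the formulas.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:upper}}
\begin{proof}
Write $k=k_L$. Bounds on the norms $\|\cdot\|_n=(\E|\cdot|^n)^{1/n}$ hold for each fixed $n$.

\emph{Step 1: representation.} For a non-decreasing target $H$, the recursion $M(t)=\min\{M(t-)+1,H(t)\}$ at the points of $S$ has the solution $M(t)=\inf_{s\le t}(H(s)+S(s,t])$. The effect of $r(0)$ decays exponentially, and the distance from $t$ to the minimizing $s$ has an exponential tail (Step 2). So we may evaluate the stationary version, in which
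\[
r(t)=k\int_{-\infty}^te^{-k(t-s)}\,dA(s),\qquad Y(t)=y^*-(r(t)-\lambda)/k,
\]
and $Q$ is stationary. Fix $t$, and put $t_1=t+t_0-L$ and $\varrho(u)=r(t_1-u)$. The target is a minimum of two terms, so $M=\min(A-Q,R-\tilde x)$ at time $t$, where
\begin{equation}\label{eq:xt}
\tilde x=\sup_{u\ge0}\Big(\int_{t_0}^u\varrho-S(t-u,t]\Big)-z+\lambda t_0 .
\end{equation}
Consequently,
\begin{equation}\label{eq:cmax}
c(t)=bX+\ell\big(\max(Q-X,\tilde x)\big).
\end{equation}

\emph{Step 2: moments.} The $n$th cumulant of $r(t)$ is $\lambda k^{n-1}/n$. So $r$ has mean $\lambda$ and variance $\lambda k/2$, and $\|r-\lambda\|_n=O(\sqrt k)$. Let $\hat r$ be the point of $[\lambda/2,(\lambda+\mu)/2]$ nearest to $\varrho(0)$. Then $\|\hat r-\varrho(0)\|_n=O(k^2)$. Define $\hat x$ and $x_0$ by \eqref{eq:xt} with $\varrho$ replaced by the constants $\hat r$ and $\lambda$. Let $\tilde u,\hat u,u_0$ be the three maximizers.

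The integral $\int_0^u\varrho$ is a weighted average of increments of $A$ over intervals of length $u$. By Jensen's inequality, its exponential moments are at most those of $A(u)$. If $\tilde u\in[j,j+1]$, then $\int_0^{j+1}\varrho\ge S(t-j,t]$, which has probability at most $Ke^{-j/K}$ by Chernoff's bound. The same tail bound holds for $\hat u$, for $u_0$, and for the maximizer that defines $Q$. In particular $\|\tilde x\|_n=O(1)$.

\emph{Step 3: the paced shop.} Let $\Delta(u)=\int_{t_0}^u(\varrho-\hat r)$. From $dr=k(dA-r\,dt)$ we get $\|\varrho(v)-\hat r\|_n\le Kk(1+v)$. Also
\[
|\Delta(u)|\le(1+t_0+u)^3\int_0^\infty|\varrho(v)-\hat r|\,(1+v)^{-3}\,dv,
\qquad \Delta(\hat u)\le\tilde x-\hat x\le\Delta(\tilde u).
\]
So $\|\tilde x-\hat x\|_2$ and $\|\Delta(u_0)\|_2$ are $O(k)$.

All maximizers lie at points of $S$. Almost surely $u_0$ is unique and $x_0\ne0$. The maximizers are tight, and the three objective functions differ by $o(1)$ in probability on bounded intervals. Hence, with probability tending to one, $\tilde u=\hat u=u_0$ and $\tilde x,\hat x,x_0$ have the same sign. On that event $\ell(\tilde x)-\ell(\hat x)=\ell'(x_0)\Delta(u_0)$. By the Cauchy--Schwarz inequality,
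\[
\E\ell(\tilde x)-\E\ell(\hat x)=\E[\ell'(x_0)\Delta(u_0)]+o(k)=o(k).
\]
The last step holds because $(x_0,u_0)$ depends only on $S$, while $\Delta$ depends only on $A$ and $\E\Delta(u)=(u-t_0)O(k^2)$.

We have $\E\ell(\hat x)=\E F(\hat r)$ with $F(r)=\E\ell(W_r-z-t_0(r-\lambda))$. The line $z+t_0(r-\lambda)$ is tangent to the minimizer $z(r)$, so $F(r)=\gamma(r)+O((r-\lambda)^4)$. A Taylor expansion now gives
\begin{equation}\label{eq:pacedcost}
\E\ell(\tilde x)=\gamma+\gamma''\lambda k/4+o(k).
\end{equation}

\emph{Step 4: separating the regimes.} By \eqref{eq:cmax}, the difference $c-bX^+-h_2X^-$ is at most $K(Q+|\tilde x|)$ in absolute value. It equals $\ell(\tilde x)$ if $X>Q+|\tilde x|$, and $pQ$ if $X<-|\tilde x|$. Let $w=L^{1/4}$ and
\[
X'=A(t_1,t-w]+\lambda(t_0+w)-y^*.
\]
This variable is independent of $\tilde x$. It is also independent of the supremum defining $Q$ when that is restricted to $[t-w,t]$, and the restriction changes $\E Q$ by an exponentially small amount. Both $X$ and $A(t-L,t]-y^*$ are within $O(L^{1/8})$ of $X'$ in every norm $\|\cdot\|_n$. The atoms of $X'$ have mass $O(L^{-1/2})$.

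Thus, outside an event of probability $O(L^{1/7-1/2})$, we have $|X'|>3L^{1/7}$, while these two distances and $Q+|\tilde x|$ are at most $L^{1/7}$. It follows that $\Prob(X'>0)=q+O(L^{-1/3})$. By H\"older's inequality,
\begin{equation}\label{eq:sep}
\E c=\E G_L(Y)+q\,\E\ell(\tilde x)+(1-q)p\,\E Q+O(L^{-1/3}).
\end{equation}

\emph{Step 5: the Newsvendor term.} We have $G_L'(y)=h_2-p\Prob(N>y)$ almost everywhere. The Berry--Esseen theorem gives
\[
G_L'(y^*+u)=p\phi_*u/\sqrt{\lambda L}+O(L^{-1/2}+u^2/L).
\]
Since $\E(Y-y^*)^2=\lambda/(2k)$ and $p\phi_*/\sqrt{\lambda L}=q\gamma''k^2$, integration yields $\E G_L(Y)=G^*(L)+q\gamma''\lambda k/4+O(L^{-3/8})$. Insert this and \eqref{eq:pacedcost} in \eqref{eq:sep}, and use $(1-q)p=b$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:shop}}
\begin{proof}
Let $\G$ be generated by $A$ and the extra randomness, and let $\G_t=\G\vee\F_t$. We condition on $\G$ throughout. Then $\nu$ and $\J$ are deterministic, and the increments of $S$ after $t$ are still independent of $\G_t$. The capacity constraint implies
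\begin{equation}\label{eq:pair}
x(t)^++x(s)^-\ge R(s,t]-S(s,t],\qquad s<t .
\end{equation}
We will integrate \eqref{eq:pair} against suitable random weights.

\emph{Step 1: an identity for constant parameters.} Let $\Lambda(u)=vu-\eta S(u)$ with $0<v<\mu\eta$. Let $\theta>0$ solve $\theta v=\mu(1-e^{-\theta\eta})$, and put $\bar d=v-\mu\eta e^{-\theta\eta}>0$. For measurable $\omega\ge0$ and $i\in\{0,1\}$,
\begin{equation}\label{eq:ladder}
\int_0^\infty v\,u^i\,\E\big[\omega(\Lambda(u));\ \Lambda>0\text{ on }(0,u]\big]\,du=\int_0^\infty\omega(y)\,(y/\bar d)^ie^{-\theta y}\,dy .
\end{equation}
To see this, reverse the increments on $[0,u]$. The event then says that $\Lambda$ is at a new maximum at time $u$. The maximum grows at speed $v$ at such times, so the left side equals $\int\omega(y)\E[T_y^i;T_y<\infty]\,dy$, where $T_y$ is the hitting time of $y$. Under the change of measure by the martingale $e^{\theta\Lambda}$, the drift of $\Lambda$ is $\bar d$, so the mean of $T_y$ is $y/\bar d$. As $\Lambda(T_y)=y$, \eqref{eq:ladder} follows. For bounded $\omega$, the range $u>w$ contributes $O(e^{-w/K})$ by Chernoff's bound.

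\emph{Step 2: the weights.} Put $\eta_t=\eta(\nu(t))$ and $v_t=\nu(t)\eta_t=\mu(1-e^{-\eta_t})$, and define
\[
\Lambda(s,t)=\int_s^tv_u\,du-\int_{(s,t]}\eta_u\,dS(u),\qquad\xi_a(s)=\sup_{s-a\le u\le s}\Lambda(u,s).
\]
The process $u\mapsto e^{\Lambda(s-u,s)}$ is a martingale without upward jumps. Its square root is a supermartingale with mean at most $e^{-u/K}$. Hence $\xi_\infty(s)$ is exponential with mean $1$, and it equals $\xi_w(s)$ except with probability $e^{-w/K}$.

Let $\xi(s)=\xi_w(s)$ if $\xi_w(s)=\xi_{2w}(s)$, and $\xi(s)=\infty$ otherwise. Let $f(a)=h_1e^{\zeta-a}$ for $0\le a<\zeta$, and $f(a)=0$ otherwise. For $0<t-s\le w$ define
\[
\alpha(s,t)=v_s\,f(\xi(s))\,\ind\big\{\Lambda(s,\cdot)>0\text{ on }(s,t],\ \ \xi(s)+\Lambda(s,t)>\zeta\big\},
\]
and let $\alpha=0$ for all other pairs. We claim that, for every value of the free variable,
\begin{align}
\textstyle\int\alpha(s,t)\,ds&\le p,\label{eq:a}\\
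\textstyle\E\big[\int\alpha(s,t)\,dt\mid\G_s\big]&\le h_1(1+K\delta),\label{eq:b}\\
\textstyle\iint_{s<u\le t}\E\alpha(s,t)\,ds\,dt&\ge\gamma'(\nu(u))-K\delta,\label{eq:c}\\
\textstyle\int\E\big[\alpha(s,t)S(s,t]\big]\,dt&\le\nu(s)\gamma'(\nu(s))-\gamma(\nu(s))+K\delta.\label{eq:d}
\end{align}

\emph{Step 3: proof of \eqref{eq:a}.} Fix $t$ and let $\bar\xi(s)=\sup_{t-2w\le u\le s}\Lambda(u,s)$. This process increases at speed $v_s$ between points of $S$. For $s\in[t-w,t]$ it lies between $\xi_w(s)$ and $\xi_{2w}(s)$, so it equals $\xi(s)$ whenever $\alpha(s,t)>0$. If $s<s'$ both have positive weight, then $\bar\xi(s')\ge\bar\xi(s)+\Lambda(s,s')>\bar\xi(s)$. The substitution $a=\bar\xi(s)$ is therefore one-to-one, and $\int\alpha\,ds\le\int_0^\zeta f=h_1(e^\zeta-1)=p$.

\emph{Step 4: proof of \eqref{eq:b}--\eqref{eq:d}.} Fix a reference time $u$. On $[u-w,u+w]$, the increments of $\Lambda$ lie between those of two processes $\Lambda^-$ and $\Lambda^+$ as in Step 1, driven by the same $S$. Their parameters are $v^\pm=v_u\pm K\varepsilon w$ and $\eta^\pm=\eta_u\mp K\varepsilon w$. By the implicit function theorem, both have $\theta=1+O(\delta)$ and $\bar d=d(\nu(u))+O(\delta)$. The indicator in $\alpha$ is increasing in the path $\Lambda(s,\cdot)$.

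For \eqref{eq:b}, take $u=s$ and apply \eqref{eq:ladder} to $\Lambda^+$, with $i=0$ and $\omega(y)=\ind\{y>\zeta-\xi(s)\}$. If $\xi(s)<\zeta$, this gives the bound $(1+K\delta)f(\xi(s))e^{-(\zeta-\xi(s))}=h_1(1+K\delta)$. Otherwise the weight is zero.

For the other two claims, average first over $\xi(s)$, which is independent of $\Lambda(s,\cdot)$. The function $y\mapsto\E[f(\xi(s));\xi(s)>\zeta-y]$ is non-decreasing and lies within $K\delta$ of
\[
\omega(y)=\int_{(\zeta-y)^+}^\zeta f(a)e^{-a}\,da,\qquad\text{where}\qquad
\int_0^\infty y\,\omega(y)e^{-y}\,dy=h_1\int_0^\zeta(\zeta-a+1)e^{-a}\,da=h_1\zeta .
\]
In \eqref{eq:c}, the pairs with $t-s\in dm$ have measure $m\,dm$. So \eqref{eq:ladder} for $\Lambda^-$ with $i=1$ gives the lower bound $h_1\zeta/d(\nu(u))-K\delta$, which is the claim by Lemma \ref{lem:paced}. In \eqref{eq:d}, take $u=s$ and write $S(s,t]=(v^+(t-s)-\Lambda^+)/\eta^+$. Then \eqref{eq:ladder} gives the upper bound
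\[
\frac{h_1\zeta}{\eta_s}\Big(\frac{v_s}{d(\nu(s))}-1\Big)+K\delta=\nu(s)\gamma'(\nu(s))-\gamma(\nu(s))+K\delta .
\]

\emph{Step 5: conclusion.} Multiply \eqref{eq:pair} by $\alpha(s,t)$, integrate over $s,t\in\J$ and take expectations. Since $x(s)$ is $\G_s$-measurable, \eqref{eq:a} and \eqref{eq:b} bound the left side by $(1+K\delta)\E\int_\J\ell(x)\,dt$. The weight $\alpha(s,t)$ depends on $S$ only through $(t-3w,t]$, whereas $R(s,t]$ is $\G_{t-L}$-measurable. As $3w\le L$, the two are independent given $\G$. By Fubini's theorem and \eqref{eq:c}, the term containing $R$ is at least $\E\int_{\J^\circ}(\gamma'(\nu)-K\delta)\,dR$. The term containing $S$ is bounded by \eqref{eq:d}.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:lower}}
\begin{proof}
Let $\chi=1$ in case (a) and $\chi=0$ in case (b). Estimates as $k\to0$ are uniform over policies and over all $L$ with $k_L\le k$. Note that $L^{-1/2}=O(k^2)$.

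\emph{Step 1: blocks.} Let $B=k^{-1/4}$, $I_n=(nB,(n+1)B]$ and $\mathcal H_n=\F_{(n+1)B}$. Let $a_n$ and $u_n$ be the demand and the quantity ordered in $I_n$, and let $Y_n=Y((n+1)B)$. Then $u_n=a_n+Y_n-Y_{n-1}$.

By \eqref{eq:two}, the time averages of $\E|Y(t)|$ are bounded. We have $Y_n\ge Y(t)-a_n$ on $I_n$ and $Y_n\le Y(t)+a_{n+1}$ on $I_{n+1}$, so the averages of $\E|Y_n|$ are bounded too. Choose horizons $\bar n\to\infty$ along which $\E|Y_{\bar n-1}|+\E|Y_{\bar n}|$ is bounded. We write $\langle\cdot\rangle$ for the expectation averaged over $t\in I_1\cup\dots\cup I_{\bar n}$, where $n$ is the block containing $t$. We omit terms that vanish as $\bar n\to\infty$. For example, $\langle u_n\rangle=\lambda B$.

\emph{Step 2: the point of tangency.} Truncate $a_n-\lambda B$ to $[-B^{2/3},B^{2/3}]$ and subtract the mean; call the result $\hat a_n$. Both $\E\hat a_n^2$ and $\E[\hat a_na_n]$ are $(1+o(1))\lambda B$. Put $Z_0=0$ and
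\[
Z_n=(1-kB)Z_{n-1}+k\,\hat a_n\ind\{|Z_{n-1}|\le k^{1/3}\}.
\]
By induction,
\begin{equation}\label{eq:Z}
|Z_n|\le2k^{1/3},\qquad\E[Z_{n+1}\mid\mathcal H_n]=(1-kB)Z_n,\qquad\E Z_n=0,\qquad\E Z_n^2\le(1+o(1))\lambda k/2 .
\end{equation}
Chebyshev's inequality gives $\Prob(|Z_n|>k^{1/3})=o(1)$, so $\E[Z_na_n]=(1+o(1))\lambda kB$. Summation by parts and \eqref{eq:Z} then give
\begin{equation}\label{eq:parts}
\langle Z_nu_n\rangle/B=\lambda k+k\langle Z_nY_n\rangle+o(k).
\end{equation}

On $I_n$, let $Z(t)$ run linearly from $Z_n$ to $Z_{n+1}$, and let $Z(t)=0$ for $t\le0$. Define $\nu$ by
\[
\gamma'(\nu(t+L))=\gamma'+\gamma''Z(t).
\]
It stays close to $\lambda$, and its Lipschitz constant is $O(k^{4/3}+kB^{-1/3})=O(k^{13/12})$. With $w=\ln^2(1/k)$, Lemma \ref{lem:shop} applies with $\delta=o(k)$. At $\nu=\nu(t+L)$, a Taylor expansion gives
\begin{equation}\label{eq:conj}
\nu\gamma'(\nu)-\gamma(\nu)=\lambda\gamma'-\gamma+\lambda\gamma''Z(t)+(1+o(1))\gamma''Z(t)^2/2 .
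\end{equation}

\emph{Step 3: the regimes.} Let $N_n=A((n+2)B,(n-1)B+L]$, with mean $m=\lambda(L-3B)$, and let $U$ be a new independent uniform variable on $[0,1)$. Define $y(j)$ by $\Prob(N_n+U>y(j))=j$, and put
\[
j_n=q+\chi\,\frac{q\gamma''k}{p}Z_n,\qquad J_n=\ind\{N_n+U>y(j_n)\}.
\]
The pair $(N_n,U)$ is independent of $\mathcal H_{n+1}$. Therefore
\begin{equation}\label{eq:J}
\E[J_n\mid\mathcal H_{n+1}]=j_n=q+O(k^{4/3}),\qquad\E J_n=q,\qquad\Prob(J_{n\pm1}\ne J_n\mid\mathcal H_n)=o(k).
\end{equation}
For the last bound, note that $(N_{n-1},N_n,N_{n+1},U)$ is independent of $\mathcal H_n$. Replacing the three thresholds by $y(q)$ changes an indicator with conditional probability $O(k^{4/3})$. Two consecutive sums share a Poisson part with atoms of mass $O(L^{-1/2})$, and their other parts have mean $\lambda B$. So they fall on different sides of $y(q)-U$ with probability $O(B/\sqrt L)=o(k)$.

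By \eqref{eq:two}, for $t\in I_n$,
\begin{equation}\label{eq:split}
c(t+L)\ge(pJ_n-h_2)X(t+L)+p(1-J_n)Q(t+L)+J_n\,\ell(x(t+L)).
\end{equation}
We bound the three terms in turn.

\emph{Step 4: the first term.} Write $X(t+L)=N_n+N'-Y(t)$, where $N'\ge0$ is the remaining demand in $(t,t+L]$ and $\E N'=3\lambda B$. The pair $(N_n,U)$ is independent of $(N',\mathcal H_n)$, and $pj_n-h_2=\chi q\gamma''kZ_n$. Also $|Y(t)-Y_n|\le a_n+u_n$ and $k^{4/3}B=o(k)$. Hence
\[
\langle(pJ_n-h_2)X(t+L)\rangle=\langle\Psi(j_n)\rangle-\chi q\gamma''k\langle Z_nY_n\rangle+o(k),
\]
where
\[
\Psi(j)=p\,\E[N_n-m;\ N_n+U>y(j)]=p\int_0^j(\lfloor y(s)\rfloor-m)\,ds .
\]
Here $\Psi(q)=G_{L-3B}(\lfloor y(q)\rfloor)\ge G^*(L-3B)$. At distance $u$ from its minimizer, $G_{L-3B}$ has slope $O((1+|u|)/\sqrt L)$. Adding independent centered demand with variance $3\lambda B$ therefore shows that
\begin{equation}\label{eq:Gcont}
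G^*(L)\le G^*(L-3B)+O(B/\sqrt L).
\end{equation}
By the Berry--Esseen theorem, $y(s)-m=\sqrt m\,\Phi^{-1}(1-s)+O(1)$ for $s$ near $q$. So
\[
\Psi(j_n)=\Psi(q)+p\sqrt m\,\Phi^{-1}(1-q)(j_n-q)-(1+o(1))\frac{p\sqrt m}{2\phi_*}(j_n-q)^2+O(k^{4/3}).
\]
The linear term has mean zero. If $\chi=1$, then $k=k_L$, and by \eqref{eq:k} the quadratic term is $-(1+o(1))q\gamma''Z_n^2/2$. With \eqref{eq:Z} we obtain
\begin{equation}\label{eq:T1}
\langle(pJ_n-h_2)X(t+L)\rangle\ge G^*(L)-\chi q\gamma''k\big(\lambda/4+\langle Z_nY_n\rangle\big)-o(k).
\end{equation}

\emph{Step 5: the second term.} Restrict the supremum defining $Q(t+L)$ to the last $B$ time units. The result is independent of $J_n$ and has mean $\rho/(1-\rho)-O(e^{-B/K})$. Thus
\begin{equation}\label{eq:T2}
\langle p(1-J_n)Q(t+L)\rangle\ge b\rho/(1-\rho)-o(k).
\end{equation}

\emph{Step 6: the third term.} Apply Lemma \ref{lem:shop} with $\J$ the union of the intervals $I_n+L$ that have $1\le n\le\bar n$ and $J_n=1$. Since $w\le B$, the set $\J^\circ$ contains $I_n+L$ if $1<n<\bar n$ and $J_{n-1}=J_n=J_{n+1}=1$. The deliveries in $I_n+L$ are $\mathcal H_n$-measurable and total $u_n$. By \eqref{eq:Z} and \eqref{eq:J}, for $t\in I_n$,
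\[
\E\big[J_{n-1}J_nJ_{n+1}(\gamma'+\gamma''Z(t)-K\delta)\mid\mathcal H_n\big]\ge q(\gamma'+\gamma''Z_n)-o(k),
\]
with a deterministic error bound. Per unit time, the first integral on the right in Lemma \ref{lem:shop} is therefore at least $q\lambda\gamma'+q\gamma''\langle Z_nu_n\rangle/B-o(k)$. By \eqref{eq:Z}, \eqref{eq:conj} and \eqref{eq:J}, the second is at most $q(\lambda\gamma'-\gamma+\gamma''\lambda k/4)+o(k)$. Both bounds are $O(1)$, so dividing by $1+K\delta$ changes their difference by $o(k)$. With \eqref{eq:parts},
\begin{equation}\label{eq:T3}
\langle J_n\ell(x(t+L))\rangle\ge q\gamma+q\gamma''k\big(3\lambda/4+\langle Z_nY_n\rangle\big)-o(k).
\end{equation}

\emph{Step 7: conclusion.} Adding \eqref{eq:T1}--\eqref{eq:T3} gives
\[
\langle c(t+L)\rangle\ge\Cost_0(L)+q\gamma''k\Big(\frac{(3-\chi)\lambda}{4}+(1-\chi)\langle Z_nY_n\rangle\Big)-o(k).
\]
For $\chi=1$ the policy has dropped out of the right side, and (a) follows. In case (b), $\E Z_n=0$ and the Cauchy--Schwarz inequality give $|\langle Z_nY_n\rangle|\le(1+o(1))\lambda/2$, and (b) follows.
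\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
\begin{proof}
Lemma \ref{lem:upper} and Lemma \ref{lem:lower}(a) give matching bounds $\Cost_0(L)+q\gamma''\lambda k_L/2+o(k_L)$. By \eqref{eq:k} and $pq=h_2$, we have $q\gamma''k_L=\sqrt{h_2\phi_*\gamma''}\,(\lambda L)^{-1/4}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:necessary}}
\begin{proof}
Choose $k_1\le\min(k_0,\lambda/2)$ such that $\epsilon(k)\le\lambda/8$ for all $k\le k_1$, and put $k=k_1/(1+V)$. Then $V\le\lambda/(2k)$. Once $k_L\le k$, Lemma \ref{lem:lower}(b) bounds the cost from below by $\Cost_0(L)+q\gamma''\lambda k/8$. Since $\Cost^*(L)-\Cost_0(L)\to0$, the claim holds with $\kappa=q\gamma''\lambda k_1/16$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:disc}}
\begin{proof}
\emph{Upper bound.} Under the smoothing policy, $Y(t)=y^*-(1-k)(r_t-\lambda)/k$. Hoeffding's inequality gives $\|r_t-\lambda\|_n=O(\sqrt k)$. In the stationary version, \eqref{eq:cmax} holds with
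\[
\tilde x=\sup_{j\ge0}\Big(\sum_{i=0}^{j-1}r_{t-L-i}-S(t-j,t]\Big)-z .
\]
As in Step 2 of the proof of Lemma \ref{lem:upper}, Jensen's inequality and Chernoff's bound give a uniformly exponential tail for the maximizer. So $\tilde x$ has bounded moments and converges in distribution to $W-z$, and $\E\ell(\tilde x)\to\gamma$. Step 4 of that proof, with $t_0=0$, uses only these moment bounds and the Berry--Esseen theorem. Hence \eqref{eq:sep} holds. Finally, $G_L$ has slope $O((1+|u|)/\sqrt L)$ at distance $u$ from $y^*$, so $\E G_L(Y)=G^*(L)+O(L^{-1/4})$.

\emph{Lower bound.} By the optimality of $z$, there is a non-decreasing function $g$ with $g(w)\in\partial\ell(w-z)$ and $\E g(W)=0$. The chain $W_{i+1}=(W_i+\lambda-C_{i+1})^+$ has the law of $W$ as its stationary law. Define
\[
\psi(w)=\sum_{i\ge0}\big(\E[g(W_i)\mid W_0=w]-\E[g(W_i)\mid W_0=0]\big).
\]
Coupled copies stay ordered and merge when the upper one reaches $0$, which takes expected time at most $K(1+w)$. Thus
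\[
0\le\psi(w)\le K(1+w),\qquad\psi(0)=0,\qquad g(w)=\psi(w)-\E[\psi(W_1)\mid W_0=w].
\]

Fix an integer $n$ with $1\le n<L/2$ and a policy. For $s\ge0$, let $J=\ind\{A(s+n,s+L-n]+U>y\}$, with $U$ a new uniform variable and $y$ chosen so that $\E J=q$. Write $x_i=x(s+L+i)$ and $Q_n=\max_{0\le j\le n}(A(j)-S(j))$. As in \eqref{eq:split} and Steps 4 and 5 above, for $0\le i\le n$,
\[
\E c(s+L+i)\ge G^*(L-2n)+b\,\E Q_n+\E[J\ell(x_i)].
\]
So for each $i$, the upper long-run average over $s$ of $\E[J\ell(x_i)]$ is at most
\[
\Gamma:=\Cost(O,M)-G^*(L-2n)-b\,\E Q_n .
\]

Start the chain from an independent stationary $W_0$ and drive it with the capacities of periods $s+L+1,\dots,s+L+n$. Put $e_i=x_i-(W_i-z)$. By convexity, $\ell(x_i)\ge\ell(W_i-z)+g(W_i)e_i$. If $W_{i+1}>0$, the capacity constraint gives $e_{i+1}-e_i\ge O(s+i,s+i+1]-\lambda$. Otherwise $\psi(W_{i+1})=0$. Therefore
\begin{align*}
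\E[Jg(W_i)e_i]&=\E\big[J(\psi(W_i)-\psi(W_{i+1}))e_i\big]\\
&\ge\E[J\psi(W_i)e_i]-\E[J\psi(W_{i+1})e_{i+1}]+\E\big[J\psi(W_{i+1})(O(s+i,s+i+1]-\lambda)\big].
\end{align*}
The indicator $J$, the chain and the orders up to time $s+n$ are mutually independent. Summing over $i<n$ gives
\[
\sum_{i<n}\E[J\ell(x_i)]\ge nq\gamma+q\,\E\psi(W)\,\E\big[O(s,s+n]-\lambda n\big]+\E[J\psi(W_0)e_0]-\E[J\psi(W_n)e_n].
\]
The chain is also independent of $(J,x_0,O(s,s+n])$. Since $x_n\le x_0+O(s,s+n]$, we have
\[
\psi(W_n)x_n\le\sqrt n\,|x_n|+n^{-1/2}\psi(W_n)^2\big(|x_0|+O(s,s+n]\big).
\]
Hence the two boundary terms together are at least
\[
-K\big(1+\E[J\ell(x_0)]+\sqrt n\,\E[J\ell(x_n)]+n^{-1/2}\,\E O(s,s+n]\big).
\]

The time averages of $\E|Y|$ are bounded, so the average of $\E O(s,s+n]$ over $s$ tends to $\lambda n$ along a suitable sequence of horizons. Averaging along it gives $n\Gamma\ge nq\gamma-K\sqrt n\,(1+\Gamma)$. So $\Gamma\ge q\gamma-K/\sqrt n$ for every policy. As in \eqref{eq:Gcont}, $G^*(L)\le G^*(L-2n)+O(n/\sqrt L)$. Letting first $L\to\infty$ and then $n\to\infty$ completes the proof.
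\end{proof}

\end{document}
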